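\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\PR}{\operatorname{ProbRan}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Limit theorems for random POVMs from one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of Heinosaari, Jivulescu and Nechita for Haar-random positive operator valued measures (POVMs). The number $k\geq2$ of outcomes is fixed, and the system and ancilla dimensions grow with $d/(kn)\to t\in(0,1)$. Almost surely, each effect converges strongly to Wachter's law, and the probability range converges to a convex set $K_{k,t}$. We replace Weingarten calculus and strong asymptotic freeness by one integration by parts on the unitary group, carried out at a random point outside the spectrum. The proof also shows that $K_{k,t}$ consists of the probability vectors with $\sum_i\sqrt{p_i}\geq\sqrt{k(1-t)}$. For $t=1$, the eigenvalue distribution and the extreme eigenvalues still converge, but the convergence is strong only if $d=kn$ eventually.
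\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random matrices are a standard tool for describing typical quantum states and channels. Heinosaari, Jivulescu and Nechita \cite{HJN} developed the corresponding theory for measurements, based on the following model.

\begin{definition}
Let $d\leq kn$ be positive integers, and let $V:\C^d\to\C^k\otimes\C^n$ be a Haar isometry. The matrices
$$M_i=V^*(e_ie_i^*\otimes I_n)V,\qquad 1\leq i\leq k,$$
form a \emph{Haar-random POVM} with parameters $(d,k;n)$.
\end{definition}

After identifying this model with a Wishart model, they determine its behavior when $k\geq 2$ is fixed and $d/(kn)\to t$. Each effect $M_i$ converges strongly to an explicit law \cite[Proposition 6.2]{HJN}, and the probability range converges to a deterministic set \cite[Theorem 6.9]{HJN}. Their compatibility theorems follow from the first statement. No single result in \cite{HJN} is designated as the main one. We take this pair of limit theorems, where the difficulty lies, as the main result, and we reprove it for all $t\in(0,1)$ in Theorems \ref{thm:effect} and \ref{thm:range}. The first statement is also made in \cite{HJN} for $t=1$, where it needs a correction; Proposition \ref{prop:one} settles that case. For completeness we include the equivalence of the models and the compatibility theorems. Their proofs are standard, and we claim no simplification of them beyond the new input.

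In \cite{HJN}, the limit law is computed by Weingarten calculus. Strong convergence is taken from Collins and Male \cite{CM}, whose work builds on \cite{HT}, and the limit of the probability range is taken from \cite{BCN,CFN}, which also rely on strong convergence. The polynomial method \cite{CGH} has since given a shorter route to strong convergence in general, by way of expansions in the inverse dimension and polynomial approximation. A single effect is a Jacobi matrix \cite{Wac}, so it can also be studied through orthogonal polynomials \cite{Col}, tridiagonal models \cite{KN}, or, for special parameters, high moments \cite{Kun}. These special methods concern a pair of projections, whereas the probability range requires the top eigenvalue of every combination $\sum_ia_iM_i$. The recent comparison argument of Collins and Yamagishi \cite{CY} gives one-sided bounds for a different, Gaussian model.

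Our proof treats all the combinations $\sum_ia_iM_i$ at once. We define a random point to the right of the spectrum by an equation for the trace of the resolvent, and we integrate by parts at that point. The dependence of the point on $V$ creates an extra term. This term has a favorable sign, so no estimate of the distance to the spectrum is needed. Two choices of test function give the two moment bounds of Proposition \ref{prop:key}. One of them controls the top eigenvalue, the other gives the limit law, and both are summable in $n$. We use no moment combinatorics, eigenvalue density, linearization or concentration inequality. Free probability serves only to match our limits with their descriptions in \cite{HJN}. We do not obtain joint strong convergence of non-commutative polynomials in the effects, which \cite{CM} gives but the two theorems do not require.

The ingredients come from earlier work. Locating a point by the trace of the resolvent is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the ``soft maximum'' form of \cite{MSS}. Ravichandran \cite{Rav} applied it to derivatives of characteristic polynomials, which is the deterministic counterpart of our problem. Random barriers, moved through successive rank-one updates, were used for covariance matrices in \cite{SV,CT}. Integration by parts for resolvents of unitarily invariant models appears in \cite{PV}. The equation and the edge formula that we obtain for the limit law are known from free probability \cite[Propositions 3.4 and 3.6]{BCN}. The step that we have not seen elsewhere is to integrate by parts at the barrier itself.

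Section \ref{sec:def} collects definitions, and Section \ref{sec:key} contains the integration by parts. Section \ref{sec:models} compares the models of randomness and is independent of the rest. The limit theorems are proved in Section \ref{sec:stat} and applied to compatibility in Section \ref{sec:comp}.

We write $\Tr$ for the unnormalized trace, $\Delta_k$ for the probability simplex in $\R^k$, and $x_+=\max(x,0)$. Scalars are identified with multiples of the identity matrix.

\section{POVMs and their limits}\label{sec:def}

A POVM is a tuple $M=(M_1,\ldots,M_k)$ of positive semidefinite matrices, called effects, whose sum is $I$. Its \emph{probability range} is the compact convex set
$$\PR(M)=\{(\Tr\rho M_i)_{i=1}^k:\ \rho\geq0,\ \Tr\rho=1\}\subseteq\Delta_k.$$
The support function of this set is $a\mapsto\lmax(M_a)$, where $M_a:=\sum_ia_iM_i$ for $a\in\R^k$.

Hermitian matrices $H_n$ with spectra in a fixed interval \emph{converge strongly} to a measure $\mu$ if their empirical eigenvalue distributions converge weakly to $\mu$ and $\|P(H_n)\|\to\max_{\supp\mu}|P|$ for every polynomial $P$. Given weak convergence, this means that every neighborhood of $\supp\mu$ eventually contains the spectrum of $H_n$.

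A compactly supported probability measure $\mu$ is determined by the values of $G_\mu(x)=\int(x-\lambda)^{-1}\,d\mu(\lambda)$ for large real $x$. Its $R$-transform is defined for small $z>0$ by $G_\mu(R_\mu(z)+1/z)=z$. The free convolution power $\nu^{\boxplus1/t}$ has $R$-transform $R_\nu/t$. Hence its dilation by $t$, written $D_t[\nu^{\boxplus1/t}]$, has $R$-transform $z\mapsto R_\nu(tz)$.

For $a\in\R^k$ put $\nu_a=\frac1k\sum_i\delta_{a_i}$. The $(t)$-norm of \cite{BCN} is $\|a\|_{(t)}=\|qaq\|$, where $q$ is a projection of trace $t$ that is free from $a$. The distribution of $qaq$ in the compressed algebra is $D_t[\nu_a^{\boxplus1/t}]$; see \cite[Lecture 14]{NS} or \cite[Proposition 3.3]{BCN}. Thus
\begin{equation}\label{eq:tnorm}
\|a\|_{(t)}=\max\supp D_t[\nu_a^{\boxplus1/t}]\qquad\text{for }a\in\Delta_k .
\end{equation}
This fact involves no random matrices. We need it only to recognize the set
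$$K_{k,t}:=\{p\in\Delta_k:\ \langle p,a\rangle\leq\|a\|_{(t)}\text{ for all }a\in\Delta_k\}.$$

\section{Interlude: integration by parts at a barrier}\label{sec:key}

Let $1\leq d<N$ and $m=N-d$. Fix a positive definite $N\times N$ matrix $C$, normalized by $\Tr C^{-1}=m$, and put $\kappa=\lmax(C)/\lmin(C)$. For an isometry $V:\C^d\to\C^N$, let $c_1,\ldots,c_d$ be the eigenvalues of $V^*CV$. The function $y\mapsto\sum_i(yc_i-1)^{-1}$ decreases from $\infty$ to $0$ on $(1/\min_ic_i,\infty)$, with nonzero derivative. So there is a unique number $y=y(V)$, the \emph{barrier}, such that
\begin{equation}\label{eq:barrier}
yV^*CV-I>0,\qquad\Tr\,(yV^*CV-I)^{-1}=m.
\end{equation}
By the implicit function theorem, $y$ is a smooth function of $V$.

The positive numbers $r_i=(yc_i-1)^{-1}$ have mean $m/d$, so $y\min_ic_i\leq N/m\leq y\max_ic_i$. The normalization of $C$ gives $N/m\leq\lmax(C)$. Since all the $c_i$ lie in $[\lmin(C),\lmax(C)]$, we get $y\leq\kappa$ and $yc_i\geq N/(\kappa m)$. In particular,
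\begin{equation}\label{eq:apriori}
y\leq\kappa,\qquad\text{and}\qquad r_i\leq\frac{\kappa m}{N-\kappa m}\quad\text{if }\kappa m<N.
\end{equation}

\begin{proposition}\label{prop:key}
If $V$ is Haar distributed, then
$$\E\,(y-1)_+^3\leq\frac{\kappa^4}{m^2},\qquad\text{and}\qquad\E\,(y-1)^2\leq\frac{\kappa^4}{(N-\kappa m)^2}\quad\text{if }\kappa m<N.$$
\end{proposition}

\begin{proof}
Set
$$B=yC-I,\qquad S=V(V^*BV)^{-1}V^*,\qquad Q=I-SB.$$
From $SBS=S$, $\Tr SB=d$ and \eqref{eq:barrier} we have
$$ySCS=S+S^2,\qquad Q-S=I-ySC,\qquad\Tr S=\Tr Q=m.$$

\emph{Step 1: derivatives.} For skew-Hermitian $X$, let $\partial_Xf$ be the derivative of $f(e^{sX}V)$ at $s=0$. By invariance and compactness, $\E\,\partial_Xf=0$ for every $C^1$ function $f$. We extend $\partial_X$ to all matrices $X$ by complex linearity, which preserves this identity. The product rule gives
\begin{equation}\label{eq:dS}
\partial_XS=XS-SX-S(BX-XB)S-(\partial_Xy)SCS=QXS-SXQ^*-\frac{\partial_Xy}{y}(S+S^2),
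\end{equation}
first for skew-Hermitian $X$ and then for all $X$ by linearity. Put $Y=CS^2-S^2C$ and $Z=\Tr(S+S^2)$. Since $\Tr S$ is constant and $SQ-Q^*S=yY$, taking the trace in \eqref{eq:dS} gives $\partial_Xy=y^2\Tr(XY)/Z$. Hence, for a real $C^1$ function $\psi$,
\begin{equation}\label{eq:dpsi}
\partial_X\big(\psi(y)S\big)=\psi(y)(QXS-SXQ^*)+\Tr(XY)\,L,
\end{equation}
where
$$L:=\frac yZ\big(y\psi'(y)S-\psi(y)(S+S^2)\big).$$

\emph{Step 2: averaging.} The matrix units satisfy $\sum_{\alpha,\beta}E_{\alpha\beta}HE_{\beta\alpha}=(\Tr H)I$ and $\sum_{\alpha,\beta}\Tr(E_{\alpha\beta}H)E_{\beta\alpha}=H$ for every matrix $H$. Take $X=E_{\alpha\beta}$ in \eqref{eq:dpsi}, multiply on the right by $E_{\beta\alpha}$, sum, and take expectations:
$$0=\E\big[m\,\psi(y)(I-ySC)+LY\big].$$
Now multiply on the right by $C^{-1}$ and take the trace. As $\Tr C^{-1}=\Tr S=m$, this gives
\begin{equation}\label{eq:ibp}
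m^2\,\E\big[\psi(y)(y-1)\big]=\E\Tr(LYC^{-1}).
\end{equation}

\emph{Step 3: the sign.} Fix $V$, and choose an orthonormal basis $(v_i)$ of its range with $\langle v_i,Cv_j\rangle=c_i\delta_{ij}$. Then $S=\sum_ir_iv_iv_i^*$, and therefore
$$\langle v_i,YC^{-1}v_i\rangle=r_i^2\gamma_i,\qquad\gamma_i:=\langle v_i,Cv_i\rangle\langle v_i,C^{-1}v_i\rangle-1.$$
Here $\gamma_i\leq\kappa$, and $\gamma_i\geq0$ by the Cauchy--Schwarz inequality. With the probability weights $w_i=r_i(1+r_i)/Z$, we obtain
\begin{equation}\label{eq:sign}
\Tr(LYC^{-1})=y\sum_iw_i\gamma_i\left[\frac{r_i^2}{1+r_i}\,y\psi'(y)-r_i^2\psi(y)\right].
\end{equation}
For $\psi(y)=(y-1)_+^2$, the bracket is at most $2y\xi-\xi^2\leq y^2$, where $\xi=r_i(y-1)_+$. For $\psi(y)=y-1$, it equals $r_i^2\big(1-\frac{yr_i}{1+r_i}\big)\leq r_i^2$. By \eqref{eq:apriori}, the right side of \eqref{eq:sign} is at most $\kappa^4$ in the first case and at most $\kappa^4m^2/(N-\kappa m)^2$ in the second. Inserting these bounds in \eqref{eq:ibp} finishes the proof.
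\end{proof}

\section{Models of random POVMs}\label{sec:models}

A $d\times d$ Wishart matrix with integer parameter $s$ is $G^*G$, where $G$ is an $s\times d$ matrix of independent standard complex Gaussians. For real $s>d-1$, the Wishart law has density proportional to $e^{-\Tr W}(\det W)^{s-d}$ on the positive definite matrices. Let $W_1,\ldots,W_k$ be independent Wishart matrices with parameters $s_1,\ldots,s_k$, where $\sum_is_i\geq d$, and put $T=\sum_iW_i$. The effects $M_i=T^{-1/2}W_iT^{-1/2}$ form a \emph{Wishart-random POVM}.

The next statement combines Theorems 5.9 and 5.13 and Corollary 5.14 of \cite{HJN}. The first part is proved as there. For the second part we use the classical change of variables \cite{OR} in place of matrix delta functions.

\begin{theorem}
If all the $s_i$ equal an integer $n$, then $M$ is a Haar-random POVM with parameters $(d,k;n)$. If all $s_i>d-1$, then $M$ has density proportional to $\prod_i(\det M_i)^{s_i-d}$ with respect to Lebesgue measure on the set of POVMs. In particular, the parameters $(d,k;d)$ give the uniform distribution.
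\end{theorem}

\begin{proof}
Stack the Gaussian matrices into a $kn\times d$ matrix $G$. Then $V=G(G^*G)^{-1/2}$ is an isometry and $M_i=V^*(e_ie_i^*\otimes I_n)V$. Replacing $G$ by $UG$, with $U$ unitary, preserves its law and replaces $V$ by $UV$. So $V$ is Haar distributed.

For the density, use $(W_1,\ldots,W_{k-1},T)$ as coordinates. At fixed $T$, the substitution $W_i=T^{1/2}M_iT^{1/2}$ is linear, so its Jacobian $J(T)$ does not depend on $M$. The joint density of $(T,M)$ is thus proportional to
$$J(T)\,e^{-\Tr T}(\det T)^{\sum_i(s_i-d)}\cdot\prod_i(\det M_i)^{s_i-d}.$$
Integrating out $T$ gives the claim.
\end{proof}

\section{Asymptotic properties of random POVMs}\label{sec:stat}

In this section $k\geq2$ is fixed, and $M=M^{(n)}$ is a Haar-random POVM with parameters $(d_n,k;n)$, where $d_n/(kn)\to t$. Nothing is assumed about the joint law for different $n$. The sequence may also be indexed by $d$, with $n=n_d$, because the proofs only need $n^{-2}$ to be summable along it.

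\subsection{Linear combinations of the effects}
For $a\in\R^k$ and $\omega>\max_ia_i$, put
$$g(\omega)=\frac1k\sum_{i=1}^k\frac1{\omega-a_i},\qquad F(\omega)=\omega-\frac{1-t}{g(\omega)},\qquad h(a)=\inf_{\omega>\max_ia_i}F(\omega).$$

\begin{theorem}\label{thm:comb}
Let $t\in(0,1)$ and $a\in\R^k$. Almost surely, the empirical eigenvalue distribution $\mu_n$ of $M_a$ converges weakly to $\mu=D_t[\nu_a^{\boxplus1/t}]$, and
$$\lmax(M_a)\longrightarrow\max\supp\mu=h(a).$$
\end{theorem}

\begin{proof}
Write $N=kn$, $m=N-d_n$ and $A=\operatorname{diag}(a)\otimes I_n$, so that $M_a=V^*AV$. Fix $\omega>\max_ia_i$, and apply Section \ref{sec:key} to
$$C=\frac{\omega-A}{\delta_n},\qquad\delta_n=\frac m{Ng(\omega)}\longrightarrow\frac{1-t}{g(\omega)}.$$
Then $\Tr C^{-1}=m$, and $\kappa=(\omega-\min_ia_i)/(\omega-\max_ia_i)$ does not depend on $n$. Let $y_n$ be the barrier, and put $x_n=\omega-\delta_n/y_n$. Since $y_nV^*CV-I=(y_n/\delta_n)(x_n-M_a)$, the conditions \eqref{eq:barrier} become
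\begin{equation}\label{eq:xn}
\lmax(M_a)<x_n,\qquad\frac{d_n}N\,G_{\mu_n}(x_n)=y_n\,g(\omega).
\end{equation}

\emph{Step 1: the upper bound.} The first bound of Proposition \ref{prop:key} is summable in $n$. Hence $\limsup y_n\leq1$ almost surely, and so $\limsup x_n\leq F(\omega)$. Letting $\omega$ run over the rationals, we get $\limsup\lmax(M_a)\leq h(a)$ almost surely.

\emph{Step 2: the limit law.} As $\omega\to\infty$, we have $\kappa\to1$ and $F(\omega)=t\omega+O(1)$. So for all large $\omega$ we have $\kappa(1-t)<1$ and $F(\omega)>\max_ia_i$. For such $\omega$, the second bound of Proposition \ref{prop:key} applies for large $n$ and is summable. Thus, almost surely, $y_n\to1$ and $x_n\to F(\omega)$ for all large rational $\omega$.

The measures $\mu_n$ are supported in $[\min_ia_i,\max_ia_i]$. By \eqref{eq:xn} and continuity in $\omega$, each of their weak limit points $\mu$ satisfies
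\begin{equation}\label{eq:limit}
t\,G_\mu(F(\omega))=g(\omega)\qquad\text{for all large }\omega.
\end{equation}
Since $F$ takes all large values, this determines $\mu$. So $\mu_n$ converges to a deterministic limit. With $z=g(\omega)$ we have $F(\omega)=R_{\nu_a}(z)+t/z$, and \eqref{eq:limit} reads $R_\mu(z/t)=R_{\nu_a}(z)$. Therefore $\mu=D_t[\nu_a^{\boxplus1/t}]$.

\emph{Step 3: the edge.} Let $\theta=\max\supp\mu$. Weak convergence gives $\liminf\lmax(M_a)\geq\theta$, so it remains to show that $h(a)\leq\theta$. The function
$$\Omega(x)=x+\frac{1-t}{t\,G_\mu(x)}$$
is real analytic on $(\theta,\infty)$. By \eqref{eq:limit}, $\Omega(F(\omega))=\omega$ for large $\omega$, and so
\begin{equation}\label{eq:sub}
g(\Omega(x))=t\,G_\mu(x)
\end{equation}
for large $x$. Let $(x_0,\infty)$ be the largest half-line in $(\theta,\infty)$ on which $\Omega>\max_ia_i$. By analyticity, \eqref{eq:sub} holds on this half-line. If $x_0>\theta$, then $\Omega(x_0)=\max_ia_i$, so as $x\downarrow x_0$ the left side of \eqref{eq:sub} tends to infinity while the right side stays bounded. Hence $x_0=\theta$. For every $x>\theta$, equation \eqref{eq:sub} now gives $x=F(\Omega(x))\geq h(a)$.
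\end{proof}

\subsection{The spectrum of an effect}
Put $u=1/k$, $b_u=(1-u)\delta_0+u\delta_1$, and
$$\varphi_\pm=\varphi_\pm(k,t)=t+u-2tu\pm2\sqrt{t(1-t)u(1-u)}.$$

\begin{theorem}\label{thm:effect}
Let $t\in(0,1)$. Almost surely, each effect $M_i$ converges strongly to
\begin{equation}\label{eq:wachter}
D_t[b_u^{\boxplus1/t}]=\frac{(t-u)_+}t\,\delta_0+\frac{(t+u-1)_+}t\,\delta_1+\frac{\sqrt{(x-\varphi_-)(\varphi_+-x)}}{2\pi t\,x(1-x)}\,\mathbf 1_{[\varphi_-,\varphi_+]}(x)\,dx.
\end{equation}
In particular, its moments converge, and its extreme eigenvalues converge to the extreme points of the support.
\end{theorem}

\begin{proof}
Theorem \ref{thm:comb} with $a=\pm e_i$ gives weak convergence to $\mu=D_t[b_u^{\boxplus1/t}]$, together with the convergence of both extreme eigenvalues. For $a=e_i$ we have $g(\omega)=(\omega-1+u)/(\omega(\omega-1))$. So \eqref{eq:sub} says that $z=tG_\mu(x)$ solves
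$$x(x-1)z^2+\big((1-2t)x+t-u\big)z-t(1-t)=0.$$
The discriminant is $(x-\varphi_-)(x-\varphi_+)$. Taking the positive root for large $x$, we find
$$G_\mu(x)=\frac{(2t-1)x+u-t+\sqrt{(x-\varphi_-)(x-\varphi_+)}}{2t\,x(x-1)},$$
and Stieltjes inversion gives \eqref{eq:wachter}.

It remains to exclude eigenvalues in the gap between an atom and $[\varphi_-,\varphi_+]$. Complete $V$ to a Haar unitary $U=(V\ \,V')$. The isometry $V'$ defines a Haar-random POVM $M'$ with parameters $(kn-d_n,k;n)$, whose limiting ratio is $1-t$. The matrix
$$U^*(e_ie_i^*\otimes I_n)U=\begin{pmatrix}M_i&\Gamma\\ \Gamma^*&M_i'\end{pmatrix}$$
is a projection, so $\Gamma\Gamma^*=M_i-M_i^2$ and $M_i'\Gamma^*=\Gamma^*(I-M_i)$. Suppose $M_iv=\lambda v$ with $v\neq0$ and $0<\lambda<1$. Then $\Gamma^*v\neq0$ and $M_i'\Gamma^*v=(1-\lambda)\Gamma^*v$. By symmetry,
\begin{equation}\label{eq:dual}
\lambda\in\operatorname{spec}M_i\iff1-\lambda\in\operatorname{spec}M_i'\qquad(0<\lambda<1).
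\end{equation}
Note also that $\varphi_\pm(k,1-t)=1-\varphi_\mp(k,t)$.

If $\mu$ has an atom at $1$, then $1-t<u$, so the limit law of $M_i'$ has no atom at $0$. Hence $\lmin(M_i')\to1-\varphi_+$, and by \eqref{eq:dual} the eigenvalues of $M_i$ in $(0,1)$ are at most $\varphi_++o(1)$. If $\mu$ has an atom at $0$, then $1-t<1-u$, so the limit law of $M_i'$ has no atom at $1$. Hence $\lmax(M_i')\to1-\varphi_-$, and those eigenvalues are at least $\varphi_--o(1)$.
\end{proof}

The next result treats the endpoint $t=1$. It shows that the strong convergence stated in \cite[Proposition 6.2]{HJN} needs an extra hypothesis there. The other conclusions of that proposition remain true.

\begin{proposition}\label{prop:one}
Let $t=1$. The empirical eigenvalue distribution of $M_i$ converges to $b_u$, and for large $n$ the extreme eigenvalues of $M_i$ equal $0$ and $1$. If $d_n=kn$ for all large $n$, the convergence is strong. Otherwise, almost surely, it is not.
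\end{proposition}

\begin{proof}
The range of $V$ has codimension $o(n)$. Intersecting it with the two eigenspaces of $e_ie_i^*\otimes I_n$ shows that $M_i$ has at least $n-o(n)$ eigenvalues equal to $1$ and at least $(k-1)n-o(n)$ eigenvalues equal to $0$. This proves the first sentence. If $d_n=kn$, then $M_i$ is a projection, which gives strong convergence.

Suppose that $d_n<kn$ along a subsequence. Step 1 in the proof of Theorem \ref{thm:comb} does not use $t>0$, so it applies to $M'$ with limiting ratio $0$. For that ratio, $F(\omega)\to\frac1k\sum_ja_j$ as $\omega\to\infty$. Taking $a=\pm e_i$, we see that all eigenvalues of $M_i'$ tend to $u$ almost surely. By \eqref{eq:dual}, along the subsequence $M_i$ has an eigenvalue tending to $1-u\notin\{0,1\}$.
\end{proof}

\subsection{The probability range}
Let $K_{k,t}^\circ$ denote the interior of $K_{k,t}$ in the hyperplane $\sum_ip_i=1$.

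\begin{theorem}\label{thm:range}
Let $t\in(0,1)$. Almost surely, $\PR(M^{(n)})\to K_{k,t}$ in Hausdorff distance, and
$$K_{k,t}^\circ\subseteq\liminf_{n\to\infty}\PR(M^{(n)})\subseteq\limsup_{n\to\infty}\PR(M^{(n)})\subseteq K_{k,t}.$$
Moreover,
\begin{equation}\label{eq:ball}
K_{k,t}=\Big\{p\in\Delta_k:\ \sum_{i=1}^k\sqrt{p_i}\geq\sqrt{k(1-t)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The support functions $h_n(a)=\lmax(M_a^{(n)})$ are $1$-Lipschitz for the maximum norm. By Theorem \ref{thm:comb}, $h_n(a)\to h(a)$ almost surely for each $a$, so $h$ is $1$-Lipschitz too. Using only rational $a$, we conclude that almost surely $h_n\to h$ uniformly on bounded sets.

The limit $h$ inherits three properties from the $h_n$. It is sublinear, it satisfies $h(a)\leq\max_ia_i$, and $h(sa+c\mathbf 1)=sh(a)+c$ for $s>0$ and $c\in\R$. By the first two, $h$ is the support function of the compact convex set
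$$K=\{p\in\Delta_k:\ \langle p,a\rangle\leq h(a)\text{ for all }a\in\R^k\}.$$
By the third, it suffices to test $a\in\Delta_k$, where $h(a)=\|a\|_{(t)}$ by \eqref{eq:tnorm} and Theorem \ref{thm:comb}. Thus $K=K_{k,t}$.

Uniform convergence of support functions on the unit sphere is Hausdorff convergence, and this gives the last inclusion. If $p\in K_{k,t}^\circ$, there is $\eta>0$ such that $h(a)\geq\langle p,a\rangle+\eta$ for all unit vectors $a$ orthogonal to $\mathbf 1$. For large $n$ we then have $h_n(a)\geq\langle p,a\rangle$ for all these $a$, so $p\in\PR(M^{(n)})$.

Finally, a vector $p\in\Delta_k$ lies in $K$ if and only if $\langle p,a\rangle\leq F(\omega)$ for all $a$ and all $\omega>\max_ia_i$. With $c_i=\omega-a_i$, this condition reads
$$\Big(\sum_ip_ic_i\Big)\Big(\sum_i\frac1{c_i}\Big)\geq k(1-t)\qquad\text{for all }c\in(0,\infty)^k.$$
By the Cauchy--Schwarz inequality the left side is at least $(\sum_i\sqrt{p_i})^2$, and it approaches this value for $c_i=(p_i+\varepsilon)^{-1/2}$ as $\varepsilon\downarrow0$. This proves \eqref{eq:ball}.
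\end{proof}

\begin{remark}
Formula \eqref{eq:ball} says that $K_{k,t}$ is a Hellinger ball around the uniform distribution. It is dual to the formula for the $(t)$-norm in \cite[Proposition 3.6]{BCN}. An analogous description for a different model of random channels appears in \cite{LLNW}.
\end{remark}

\section{Compatibility of random POVMs}\label{sec:comp}

Two POVMs $A$ and $B$ are \emph{compatible} if they are the marginals of a POVM $(J_{ij})$. As in \cite{HJN}, we use two deterministic sufficient conditions. The first is $\sum_i\lmin(A_i)+\sum_j\lmin(B_j)\geq1$ \cite{FHL}. The second is $A_iB_j+B_jA_i\geq0$ for all $i,j$ \cite{Hei}. By \cite{Str}, the second condition holds if the effects are positive definite and their condition numbers satisfy $(\sqrt{\kappa(A_i)}-1)(\sqrt{\kappa(B_j)}-1)<2$ for all $i,j$.

For $s<1/k$, put $\ell(k,s)=\varphi_-(k,s)$ and $R(k,s)=\varphi_+(k,s)/\varphi_-(k,s)$. For $s\geq1/k$, put $\ell(k,s)=0$. The following corollary is \cite[Theorems 7.1 and 7.6]{HJN}.

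\begin{corollary}
Fix $k,l\geq2$. Let $A^{(d)}$ and $B^{(d)}$ be Haar-random POVMs with parameters $(d,k;n_d)$ and $(d,l;n_d')$ and any joint law, where $d/(kn_d)\to s\in(0,1]$ and $d/(ln_d')\to t\in(0,1]$. Assume one of the following:
\begin{enumerate}
\item $k\,\ell(k,s)+l\,\ell(l,t)>1$;
\item $s<1/k$, $t<1/l$ and $(\sqrt{R(k,s)}-1)(\sqrt{R(l,t)}-1)<2$.
\end{enumerate}
Then, almost surely, $A^{(d)}$ and $B^{(d)}$ are compatible for all large $d$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:effect} and Proposition \ref{prop:one}, almost surely $\lmin(A_i^{(d)})\to\ell(k,s)$ for every $i$. If $s<1/k$, the law \eqref{eq:wachter} has no atoms, so also $\kappa(A_i^{(d)})\to R(k,s)$. The same holds for $B^{(d)}$. Since the assumed inequalities are strict, the corresponding deterministic condition holds for all large $d$.
\end{proof}

\end{document}
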